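\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\la}{\lambda}
\newcommand{\NPPP}{\mathrm{NP}^{\mathrm{PP}}}

\begin{document}

\title{Compromise Solutions for Min-Max Regret:\\ Hardness Beyond NP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A compromise solution minimizes the maximum regret, averaged over all sizes of an interval uncertainty set. Chassein and Goerigk showed that finding one is NP-hard, even if the nominal problem is polynomially solvable.

We raise this bound to $\NPPP$-hardness, which holds already for minimum cuts, and give a matching upper bound for every accuracy specified in binary. For shortest paths in layered graphs, we prove a lower bound that is tight under the nondeterministic exponential time hypothesis and places the problem outside NP. Without any assumption, we show that the optimal value can require $2^{\Omega(|V|)}$ bits for cuts and $|V|^{\Omega(\log|V|)}$ bits for paths. Hence, in contrast to spanning trees, neither problem admits exact evaluation in polynomial time or a compact mixed-integer formulation.
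\end{abstract}

\section{Introduction}

A min-max regret model requires an uncertainty set, whose size is often hard to justify. Chassein and Goerigk \cite{variable} therefore treat the size as a parameter. In \cite{compromise}, they ask for a single \emph{compromise solution} that minimizes the regret integrated over this parameter. They prove that this is easy for the selection problem, and NP-hard for spanning trees and for shortest paths in layered graphs.

For spanning trees, they also evaluate the objective in polynomial time and derive a compact mixed-integer program, so the decision problem is NP-complete. The recent inapproximability results for equal intervals \cite{lee,kz26} carry over through their reduction. For shortest paths, they evaluate the objective in polynomial time only on special graph classes.

To our knowledge, no hardness beyond NP is known for a compromise problem whose nominal problem is polynomially solvable. For any single uncertainty size, such a problem belongs to NP; this includes the strongly NP-hard min-max regret $s$-$t$ cut problem \cite{aissi}. The $\Sigma_2^p$-completeness results for interval min-max regret \cite{deineko,gruene} all start from NP-hard nominal problems.

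\smallskip

We show that averaging over one real parameter adds the power of counting.
\begin{itemize}
\item Finding a compromise $s$-$t$ cut is $\NPPP$-hard, and thus hard for every level of the polynomial hierarchy (Theorem~\ref{th:cut}). An $\NPPP$ oracle solves the compromise version of every polynomially solvable problem to any given accuracy (Theorem~\ref{th:upper}).
\item Finding a compromise path in a layered graph is as hard as maximizing the number of models of a formula $\varphi$ with $\log^2|\varphi|$ counted variables (Theorem~\ref{th:path}). The NP-hardness in \cite{compromise} corresponds to having no counted variables. Under the nondeterministic exponential time hypothesis, the nondeterministic complexity for input length $L$ is $L^{\Theta(\log L)}$ (Corollary~\ref{cor:neth}).
\item For both problems, the optimal value can have superpolynomial length. This rules out polynomial-time exact evaluation and compact formulations unconditionally (Theorem~\ref{th:bits} and Corollary~\ref{cor:mip}).
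\end{itemize}

Our constructions draw on parametric optimization. Carstensen found exponentially many changepoints for parametric cuts \cite{carstensen} and superpolynomially many for parametric paths \cite{thesis}. The graph in Lemma~\ref{lem:digits}, with its shifting steps, quadratic step lengths and hierarchy of scales, is a variant of the constructions in \cite{thesis,mulmuley,gajjar}. Simulating a circuit by geometrically decreasing capacities goes back to \cite{goldschlager}. The idea of leading a solution through all parametric arcs by expensive connecting arcs is taken from \cite{compromise}. There, this solution is given. Here, we must force every optimal solution to have this form while leaving it free to choose a truth assignment.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:gen} contains results for general combinatorial problems, and Section~\ref{sec:spec} treats cuts and paths. Section~\ref{sec:conc} discusses what remains open.

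\section{The Compromise Problem}\label{sec:def}

Let $\X\subseteq\{0,1\}^n$, and let $\hat c\ge0$ be rational nominal costs. For $\la\in[0,1]$, the cost of item $i$ lies in $[(1-\la)\hat c_i,(1+\la)\hat c_i]$. The worst scenario $c(x,\la)$ for $x\in\X$ takes the upper end if $x_i=1$ and the lower end otherwise. The maximum regret is
\begin{equation}\label{eq:reg}
reg(x,\la)=\max_{y\in\X}c(x,\la)^t(x-y)
=\max_{y\in\X}\Big(\hat c^t(x-y)+\la\sum_i\hat c_i|x_i-y_i|\Big),
\end{equation}
and a maximizer $y$ is a \emph{regret solution}. We weight all sizes equally and study
\[ \min_{x\in\X}val(x),\qquad val(x)=\int_0^1reg(x,\la)\,d\la. \tag{C}\]
By \eqref{eq:reg}, the function $reg(x,\cdot)$ is convex, piecewise linear and nondecreasing. For all $y\in\X$ we have
\begin{equation}\label{eq:bounds}
\hat c^t(x-y)\le reg(x,\la)\le2\hat c^tx.
\end{equation}
Adding a vector $\xi\ge0$ to $\hat c$ changes $val(x)$ by at most $2\|\xi\|_1$.

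Our reductions start from \emph{maximum model counting} \cite{fremont}. We are given a Boolean formula $\varphi(\sigma,z)$ with chosen variables $\sigma\in\{0,1\}^r$ and counted variables $z\in\{0,1\}^N$. The task is to maximize
\[ \#(\sigma)=|\{z:\varphi(\sigma,z)=1\}|. \]
Deciding whether $\max_\sigma\#(\sigma)\ge T$ for a given $T\in[2^N]$ is $\NPPP$-complete \cite{littman}. Already $\mathrm{P}^{\mathrm{PP}}$ contains the polynomial hierarchy \cite{toda}.

It is also $\NPPP$-hard just to find a maximizer. To see this, add a chosen variable $\sigma_0$ and one counted variable. Let the new formula equal $\varphi$ if $\sigma_0=1$, and let it accept exactly the first $2T-1$ assignments of the counted variables if $\sigma_0=0$. A maximizer has $\sigma_0=1$ if and only if $\max_\sigma\#(\sigma)\ge T$.

We say that an instance of (C) \emph{encodes} $\varphi$ with unit $b>0$ and offset $K$ if it has solutions $x^\sigma$, $\sigma\in\{0,1\}^r$, with the following properties:
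\begin{itemize}
\item $\sigma$ and $x^\sigma$ can be computed from each other in polynomial time;
\item $|val(x^\sigma)-K+b\cdot\#(\sigma)|\le b/8$ for all $\sigma$;
\item every other solution exceeds the optimal value by at least $b$.
\end{itemize}
Every solution within $b/2$ of the optimal value then yields a maximizer of $\#(\sigma)$. For $\tau\in[0,1)$, we write $z(\tau)$ for the first $N$ binary digits of $\tau$.

\section{Compromise Solutions for General Problems}\label{sec:gen}

\subsection{Structure of the Objective Function}

A function with many changepoints may still have a simple integral. We show that a perturbation of the costs prevents this.

\begin{lemma}\label{lem:den}
Let $\hat c$ be integral with encoding length $L$. Suppose that $val(x')\ge val(x)+1$ for all $x'\ne x$, and that $reg(x,\cdot)$ has $R$ changepoints in $(0,1)$. Then there are positive integral costs, of encoding length polynomial in $L$, for which $x$ is optimal and the reduced denominator of $val(x)$ is at least $2^{R/8}$.
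\end{lemma}

\begin{proof}
Let $S$ be the diagonal matrix with entries $1-2x_i$. For costs $c$, the lines of $y'$ and $y$ in \eqref{eq:reg} differ by $\la c^tSd-c^td$, where $d=y'-y$. Let $\mathcal H$ consist of the nonzero polynomials in $c$ of the forms
\[ c^td\quad(d\in\{0,\pm1,\pm2\}^n),\qquad
(c^td)(c^tSd')-(c^td')(c^tSd)\quad(d,d'\in\{0,\pm1\}^n). \]
Then $|\mathcal H|=2^{O(n)}$. The signs of these polynomials determine the order of the lines at $0$ and at $1$, and the order of their crossing points. Hence they determine the sequence of regret solutions.

We twice replace the current vector $c$ by $Qc+\xi$ with $\xi\in[H]^n$. Each time, $H=2^{O(n)}$, and $Q\ge4nH+1$ is a sufficiently large integer of polynomial length. So $x$ remains optimal by a margin of at least one.

In the first step, take $H=2|\mathcal H|+1$. The product of the polynomials in $\mathcal H$ has degree less than $H$, so some $\xi$ makes all of them nonzero. The midpoint of each old piece has polynomial encoding length. For large $Q$, a new regret solution at this point is therefore also an old one. The old slopes of different pieces differ by at least one, so the new slopes at these points are distinct as well. Thus $R$ does not decrease, and we let it denote the new number of changepoints. Note that $R\le2^n$.

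For the second step, Mertens' theorem gives $\sum_{P<\pi\le P^2}1/\pi\to\ln2$ as $P\to\infty$, where $\pi$ runs over the primes. Choose the least integer $P\ge\max\{2,16R\}$ for which this sum is at least $1/2$. Let $H=P^2$ and draw $\xi$ uniformly. The polynomials in $\mathcal H$ are homogeneous and currently take nonzero integer values. For large $Q$ they keep their signs, so the sequence $y^0,\dots,y^R$ of regret solutions does not depend on $\xi$.

For the resulting costs $c$, put $d^j=y^j-y^{j-1}$, $p_j=c^td^j$ and $q_j=c^tSd^j>0$. The changepoints are $p_j/q_j$, and the regret is the line of $y^0$ plus $\sum_j\max\{0,q_j\la-p_j\}$. The $j$th term has integral $(q_j-p_j)^2/(2q_j)$. Hence
\begin{equation}\label{eq:frac}
2\,val(x)-\sum_{j=1}^R\frac{p_j^2}{q_j}\in\mathbb Z.
\end{equation}

The changepoints are distinct and lie in $(0,1)$. Therefore $Sd^j$ is linearly independent of each of the $R$ vectors $d^j$ and $Sd^i$, $i\ne j$. Each such pair has a $2\times2$ minor in $\{\pm1,\pm2\}$, which is invertible modulo any prime $\pi\in(P,P^2]$. A coordinate of $\xi$ takes each residue modulo $\pi$ with probability between $1/(2\pi)$ and $2/\pi$. So the event that $\pi$ divides $q_j$, but neither $p_j$ nor any other $q_i$, has probability at least
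\[ \frac1{2\pi}-\frac{4R}{\pi^2}\ge\frac1{4\pi}. \]
By \eqref{eq:frac}, $\pi$ then divides the denominator of $val(x)$. For fixed $\pi$, these $R$ events are disjoint. The expected number of distinct prime factors of the denominator is thus at least $\sum_\pi R/(4\pi)\ge R/8$, and some $\xi$ attains this bound.
\end{proof}

\subsection{A General Upper Bound}

\begin{theorem}\label{th:upper}
Suppose that the nominal problem and membership in $\X$ can be solved in polynomial time. Given $\varepsilon>0$ in binary, a solution of (C) within $\varepsilon$ of the optimal value can be found in polynomial time with an $\NPPP$ oracle.
\end{theorem}

\begin{proof}
After scaling, $\hat c$ is integral. Let $J=\lfloor2\|\hat c\|_1/\varepsilon\rfloor+1$ and
\[ \Phi(x)=\sum_{j=0}^{J-1}J\cdot reg(x,j/J). \]
By monotonicity and \eqref{eq:bounds}, we have $0\le val(x)-\Phi(x)/J^2\le\varepsilon$. Each summand is a nonnegative integer computable in polynomial time, so $\Phi\in\#\mathrm P$. We minimize $\Phi$ over $\X$ by binary search on the value, followed by fixing the coordinates of $x$ one by one. All queries belong to $\mathrm{NP}^{\#\mathrm P}=\NPPP$.
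\end{proof}

\section{Compromise Solutions for Specific Problems}\label{sec:spec}

Both reductions follow the same plan. The compromise solution chooses $\sigma$. The regret solution reads $z$ from the digits of the rescaled uncertainty size, and pays one extra unit if $\varphi(\sigma,z)=1$. Integration then counts the models.

\subsection{Minimum Cut}

Let $\X$ be the set of $s$-$t$ cuts of an undirected graph. A node has \emph{value} $1$ if it lies on the side of $s$, and value $0$ otherwise. We use parallel edges freely, as they can be merged.

Consider an auxiliary graph $H$ with nodes $\{s,t\}\cup U\cup W$. Each edge has an end in $U$ and a capacity $\alpha(1+\la)+\beta(1-\la)$ with rational $\alpha,\beta\ge0$. We require $\alpha=\beta$ on edges incident to $W$. For $\chi\in\{0,1\}^W$, let $f_\chi(\la)$ be the minimum capacity of a cut in which $W$ takes the values $\chi$. Let $A>0$ be twice the sum of all coefficients $\alpha$ and $\beta$.

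\begin{lemma}\label{lem:cut}
Given $H$ and $M\ge4A$, one can construct in polynomial time an instance of (C) with $2|U|+|W|+2$ nodes and cuts $x^\chi$ such that, for some $K_0$,
\[ \Big|val(x^\chi)-K_0+\int_{1/2}^1f_\chi(\la)\,d\la\Big|\le\frac{7A^2}{M}\qquad\text{for all }\chi. \]
Every other cut is worse than each $x^\chi$ by at least $M$. For $\la>1/2+A/M$, the function $reg(x^\chi,\la)+f_\chi(\la)$ is affine.
\end{lemma}

\begin{proof}
For $u\in U$, create a path $s,u^1,u^0,t$ with nominal costs $3M,M,3M$. For $w\in W$, create a path $s,w,t$ with costs $M,M$. We call these edges \emph{heavy}.

Each edge $\{u,v\}$ of $H$ with $u\in U$ yields a pair of \emph{light} edges. Let $v'=v^1$ if $v\in U$, and $v'=v$ otherwise. Add $\{v',u^0\}$ with cost $\alpha$ and $\{v',u^1\}$ with cost $\beta$, exchanging the two costs if $v=t$.

The cut $x^\chi$ gives value $1$ to each $u^1$, value $0$ to each $u^0$, and value $1-\chi_w$ to each $w$. In every light pair, it contains an edge of cost $\alpha$ and omits one of cost $\beta$. In particular, its nominal cost does not depend on $\chi$.

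Light edges change the cost difference of any two cuts by at most $A$. Without them, the regret is a sum over the heavy paths. The path of $w$ contributes $2\la M$ for either value of $w$. The path of $u$ contributes $M\max\{0,4\la-2\}$, with integral $M/2$, if only its middle edge is cut. Otherwise it contributes at least $2M$ by \eqref{eq:bounds}. So every other cut is worse than $x^\chi$ by at least $3M/2-2A\ge M$.

Let $\delta=A/M$. In the following two ranges, a regret solution $y$ of $x^\chi$ is optimal on each heavy path, since any deviation costs more than $A$.
\begin{itemize}
\item If $\delta<\la<1/2-\delta$, then $y$ differs from $x^\chi$ exactly on the nodes of $W$. A light pair at $W$ contributes $2\la\alpha$ to the regret, and all other pairs contribute zero. The regret does not depend on $\chi$.
\item If $\la>1/2+\delta$, then $y$ takes the values $\chi$ on $W$ and gives $u^0$ and $u^1$ a common value. Both common values have the same heavy cost. A light pair is cut completely or not at all, and its cost equals the capacity in $H$. The regret is thus an affine function independent of $\chi$, minus $f_\chi(\la)$.
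\end{itemize}
The remaining sizes have measure $3\delta$, and there the regrets of any $x^\chi$ and $x^{\chi'}$ differ by at most $2A$. Also, $|f_\chi-f_{\chi'}|\le A$ on $[1/2,1/2+\delta]$. The total error is at most $7A\delta$.
\end{proof}

\begin{theorem}\label{th:cut}
For every formula $\varphi$, a compromise minimum cut instance that encodes $\varphi$ with unit $b=2^{-N-1}$ can be constructed in polynomial time. Hence, finding an optimal compromise cut is $\NPPP$-hard.
\end{theorem}

\begin{proof}
Write $\varphi$ as a circuit of NAND gates whose output is a gate, and put $\tau=2\la-1$. We build a graph $H$ in which each variable and each gate is represented by two nodes, intended to carry its value and the complement. The set $W$ consists of the nodes $\sigma_j,\bar\sigma_j$ for $j\in[r]$.

The following nodes of $U$ are created in groups. Each node \emph{owns} some edges, which lead to terminals, to $W$, or to earlier groups.
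\begin{itemize}
\item \emph{Digits.} For $i=1,\dots,N$, create the group $\{z_i,\bar z_i\}$. Node $z_i$ owns an edge to $s$ of capacity $3+\tau$, an edge to $t$ of capacity $4-\tau$, and an edge to $\bar z_j$ of capacity $2^{-j}$ for each $j<i$. Node $\bar z_i$ owns the same edges, with $s$ and $t$ exchanged and with $z_j$ in place of $\bar z_j$.
\item \emph{Gates.} For each gate, in topological order, create a group of eight nodes. If its inputs are $g$ and $h$, there is one node for each triple in $\{g,\bar g\}\times\{h,\bar h\}\times\{s,t\}$. It owns unit edges to the three members. The node of $(\bar g,\bar h,s)$ represents the gate, and the node of $(g,h,t)$ represents its complement.
\end{itemize}
An \emph{output edge} of capacity one joins the output gate to $t$.

We now scale the capacities owned by each group, from the last group to the first. Let $C$ be the total capacity of the output edge and of the edges owned by later groups; it does not depend on $\tau$. A gate group is scaled by $2C$. Let $D$ be the resulting total capacity of all gate edges and the output edge, and let $\mu=4^{-N}/(16D)$. A digit group is scaled by $2C/\mu$.

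Finally, for each $j\in[r]$, add a \emph{guard} node to $U$. It is joined to $\sigma_j$ and $\bar\sigma_j$ by edges of capacity $D+2$. All numbers have polynomial length. As $3+\tau=2(1+\la)$ and $4-\tau=\frac32(1+\la)+\frac72(1-\la)$, Lemma~\ref{lem:cut} applies.

Call $\tau\in[0,1]$ \emph{good} if its distance from every multiple of $2^{-N}$ is at least $\mu/2$. Let $\tau$ be good, with binary digits $\zeta_1,\zeta_2,\dots$, and let $\chi$ give complementary values to each pair $\sigma_j,\bar\sigma_j$. We identify such a $\chi$ with $\sigma$. We claim that the minimum cut is unique and represents the computation of $\varphi(\sigma,z(\tau))$.

Assume that all earlier groups have their intended values. Before scaling, the cost of the edges owned by $z_i$ at value $1$, minus their cost at value $0$, is
\[ 1-2\tau+\sum_{j<i}2^{-j}(2\zeta_j-1)=2\Big(\sum_{j<i}2^{-j}\zeta_j+2^{-i}-\tau\Big). \]
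These edges therefore favor the value $\zeta_i$ by at least $\mu$. Symmetrically, the edges of $\bar z_i$ favor $1-\zeta_i$. The intended value of a gate node is the majority of its triple, which its edges favor by at least one. This gives NAND and AND at the two representing nodes. Now take a cut with a wrong node, and correct such a node in the earliest possible group. This saves at least $2C$ on its own edges and loses at most $C$ on the others, which proves the claim.

The eight triples of a gate take each value pattern exactly once. So exactly six edges owned by its group are cut, whatever the inputs are. Let $F(\tau)$ be the minimum cut value of the digit groups alone. For good $\tau$, we get
\[ f_\sigma=r(D+2)+F(\tau)+D_0+\varphi(\sigma,z(\tau)) \]
with a constant $D_0\in[0,D-1]$. For every $\tau\in[0,1]$, we have
\[ 0\le f_\sigma-r(D+2)-F(\tau)\le D. \]
The values that are not good have measure $2^N\mu=2^{-N}/(16D)$. Since $d\la=d\tau/2$, the integral $\int_{1/2}^1f_\sigma\,d\la$ equals a constant plus $b\cdot\#(\sigma)$, up to an error of $b/16$.

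If $\chi$ gives equal values to some pair $\sigma_j,\bar\sigma_j$, then its guard costs nothing. Hence $f_\chi\le(r-1)(D+2)+F+D\le f_\sigma-2$ for every $\sigma$. Lemma~\ref{lem:cut} with $M=112A^2/b$ now gives the encoding.
\end{proof}

\begin{corollary}
For minimum cuts, solving (C) to an accuracy given in binary is polynomial-time Turing equivalent to an $\NPPP$-complete problem, and evaluating a solution to such an accuracy is $\#\mathrm P$-hard. Unless the polynomial hierarchy collapses, no polynomial-time algorithm with an oracle from this hierarchy finds an optimal solution.
\end{corollary}

\begin{proof}
The claims on optimization follow from Theorems~\ref{th:upper} and~\ref{th:cut} and from \cite{toda}. To count the models of $\psi(z)$, encode $\sigma_1\wedge\psi(z)$. Their number is within $1/4$ of $(val(x^0)-val(x^1))/b$.
\end{proof}

\subsection{Shortest Path}

Now let $\X$ be the set of $s$-$t$ paths in a digraph $G=(V,E)$. The graph is \emph{layered} if its nodes are partitioned into layers and every arc leads from one layer to the next. Any acyclic instance can be made layered, at polynomial expense, by subdividing arcs and putting the cost on one of the parts. This does not change any regret.

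The following known result limits how much a regret path can count.

\begin{theorem}[\cite{gusfield}, see also \cite{gajjar}]\label{th:gus}
In an acyclic digraph with affine arc lengths, the $s$-$t$ distance has at most $|V|^{\log_2|V|+O(1)}$ linear pieces.
\end{theorem}

As $c(x,\la)\ge0$, any digraph can be unrolled into $|V|$ layers with free waiting arcs, without changing the distance. So $reg(x,\cdot)$ always has $|V|^{O(\log|V|)}$ pieces, and the exponential growth asked about in \cite{compromise} does not occur. The pieces can be found with a constant number of shortest path computations each \cite{eisner}. For input length $L$, we can thus compute $val(x)$ exactly in time $L^{O(\log L)}$.

To match this bound, we first build a graph of size $2^{O(k)}$ whose shortest path reads $k^2$ digits of the parameter.

\begin{lemma}\label{lem:digits}
Let $k\ge1$, $N=k^2$ and $\gamma=2^{-N-5}$. In time $2^{O(k)}$, one can construct an acyclic digraph $\mathcal D$ with a source, a sink, and arc lengths that are affine in $\tau$ and nonnegative on $[0,1]$, such that:
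\begin{enumerate}
\item Every source-sink path has a label in $\{0,1\}^N$. Each bit of the label is determined by the arc that the path uses in one fixed layer.
\item For all $\tau\in[0,1)$ outside a set of measure at most $\gamma$, the shortest path has label $z(\tau)$, and every other path is longer by at least one.
\item If $F(\tau)$ is the distance, then $\int_0^1F(\tau)\,d\tau$ can be computed up to an error of $\gamma$ in time $2^{O(k)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B=2^k$. There are \emph{steps} $p=1,\dots,B-1$. Step $p=2^{i-1}(2q+1)$ has \emph{level} $i(p)=i\in[k]$ and sign $s_p=(-1)^q$. The nodes are the pairs $(p,u)$ of integers with $0\le p<B$ and $0\le u\le kB$, and the source is $(0,0)$. For each $a\in\{0,\dots,B-1\}$, an arc leads from $(p-1,u)$ to $(p,u+s_pa)$ if this node exists. The last layer is joined to the sink.

A path is described by its digits $a_p$ and its heights $u_p=\sum_{q\le p}s_qa_q$. Its label consists of the $k$-bit representations of $a_1,a_2,a_4,\dots,a_{2^{k-1}}$. For a step $p$ of level $i$, define
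\[ f_p=B^{-i}\frac{a_p(a_p+1)}2-\tau a_p
+s_p\sum_{j=1}^{i-1}B^{-j}\big(a_{p+2^{j-1}}u_{p+2^{j-1}}-a_{p-2^{j-1}}u_{p-2^{j-1}}\big). \]
Then $|f_p|\le3kB$ for $\tau\in[0,1]$. Put
\[ \Gamma=6kB^2,\qquad \rho=4kB^k\Gamma^2/\gamma,\qquad \kappa_{k+1}=1,\qquad \kappa_i=\rho\kappa_{i+1}^2. \]
These numbers have $2^{O(k)}$ bits. The length of the path is $\sum_p\kappa_{i(p)}f_p$. Every term in this sum depends on a single arc, so it defines arc lengths. All paths have $B$ arcs, so we may add a common constant to make the lengths nonnegative.

Let $\zeta_1,\dots,\zeta_k$ be the first base-$B$ digits of $\tau$, and let $\theta_i=\sum_{j\le i}\zeta_jB^{-j}$. The \emph{canonical path} has $a_p=\zeta_{i(p)}$. It exists because the signs alternate within each level, so that level $j$ contributes $0$ or $\zeta_j$ to each height.

Consider a path whose digits are canonical on all levels below $i$, and a step $p$ of level $i$. For $j<i$, the steps $p\pm2^{j-1}$ have level $j$, and all steps between them except $p$ have level below $i$. Hence $u_{p+2^{j-1}}-u_{p-2^{j-1}}$ equals $s_pa_p$ plus a number that does not depend on the path. Up to a term that does not depend on the path, $f_p$ therefore equals $g(a_p)$, where
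\[ g(a)=B^{-i}\frac{a(a+1)}2-a(\tau-\theta_{i-1}),\qquad
g(a)-g(a-1)=\theta_{i-1}+aB^{-i}-\tau. \]
Let $\Delta_i(\tau)$ be the distance from $\tau$ to the nearest multiple of $B^{-i}$. It follows that $g(a)\ge g(\zeta_i)+\Delta_i(\tau)$ for all $a\ne\zeta_i$.

Now let $i$ be the lowest level on which a path is not canonical. Its terms on lower levels agree with those of the canonical path. Its terms on higher levels save at most $\Gamma\kappa_{i+1}$ in total. So it exceeds the canonical length $F^*(\tau)$ by at least
\[ \kappa_i\Delta_i(\tau)-\Gamma\kappa_{i+1}. \]
The set $Z_i=\{\tau:\kappa_i\Delta_i(\tau)<2\Gamma\kappa_{i+1}\}$ has measure at most
\[ 4B^k\Gamma\kappa_{i+1}/\kappa_i=\gamma/(k\Gamma\kappa_{i+1}). \]
Excluding $Z_1\cup\dots\cup Z_k$ proves the second claim. Moreover,
\[ 0\le F^*-F\le\sum_i\Gamma\kappa_{i+1}\mathbf 1_{Z_i}, \]
so the integrals of $F$ and $F^*$ differ by at most $\gamma$.

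Finally, write $\tau=\theta_k+B^{-k}\xi$ with $\xi\in[0,1)$. Then $F^*$ is an explicit quadratic polynomial in $\zeta_1,\dots,\zeta_k,\xi$. For uniform $\tau$, these variables are independent and uniform, so $F^*$ can be integrated term by term.
\end{proof}

Next, we need a counterpart of Lemma~\ref{lem:cut}. Let $H$ be an acyclic digraph that contains an $s$-$t$ path. Its nodes are partitioned into \emph{blocks} $V_1=\{s\},V_2,\dots,V_\nu=\{t\}$. Each block has an entry node, an exit node, and a path from the former to the latter within the block. Arcs within a block are \emph{inner} arcs and have costs $\bar c_e\ge0$. All other arcs are \emph{outer} arcs; they lead to a later block and may have costs of either sign. Put
\[ A=2\|\bar c\|_1,\qquad \omega=4\nu,\qquad
\la_0=\frac{\omega-1}{\omega+1}>\frac12,\qquad \tau=\frac{\la-\la_0}{1-\la_0}. \]
For $M\ge A>0$, we obtain an instance of (C) as follows. An outer arc from $V_i$ to $V_j$ receives the additional cost $\omega M(j-i)$. A \emph{connector} of cost $M$ is added from the exit of each block to the entry of the next. All nominal costs are then nonnegative. A \emph{spine path} is an $s$-$t$ path that uses all connectors. We define $\bar c(x,\la)$ from $\bar c$ in the same way as $c(x,\la)$ from $\hat c$, with value zero on connectors.

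\begin{lemma}\label{lem:spine}
Every spine path $x$ is better than every non-spine path by at least $M$. Up to an error of $4A^2/M$, its value is
\[ M(\nu-1)(1-\la_0)+\int_0^{\la_0}g^-(x,\la)\,d\la+\int_{\la_0}^1g^+(x,\la)\,d\la. \]
Here $g^-$ and $g^+$ are the maxima of $\bar c(x,\la)^t(x-y)$ over the spine paths $y$ and over the $s$-$t$ paths $y$ of $H$, respectively. For $\tau\ge A/M$, we have $reg(x,\la)=2M(\nu-1)\tau+g^+(x,\la)$.
\end{lemma}

\begin{proof}
A spine path has nominal cost at most $\nu M$, and hence value at most $2\nu M$. Any other path contains an outer arc, which costs at least $4\nu M-M$. By \eqref{eq:bounds}, its value is at least $3\nu M-M\ge2\nu M+M$.

Let $y$ use $q$ connectors. Since $(1+\la)-\omega(1-\la)=2\tau$, we have
\[ c(x,\la)^t(x-y)=2M\tau(\nu-1-q)+\bar c(x,\la)^t(x-y). \]
The last term has absolute value at most $A$. So $reg(x,\la)-2M(\nu-1)\max\{0,\tau\}$ lies in $[-A,A]$. It equals $g^-$ for $\tau\le-A/M$ and $g^+$ for $\tau\ge A/M$. The remaining sizes have measure at most $2A/M$, and there the error is at most $2A$.
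\end{proof}

We may use arcs of any affine \emph{length} $\alpha(1+\la)+\beta(1-\la)$ that is nonnegative at $\la=1$. Such an arc stands for three consecutive arcs: an outer arc of cost $\beta$, an inner arc of cost $\alpha$ that forms a block of its own, and an outer arc of cost zero. Every spine path $x$ contains the inner arc, so the three arcs have the required length under $\bar c(x,\la)$.

\begin{theorem}\label{th:path}
Let $\varphi$ be in conjunctive normal form with $N$ counted variables. In time $2^{O(\sqrt N)}|\varphi|^{O(1)}$, one can compute a compromise shortest path instance on a layered graph that encodes $\varphi$, together with its unit and offset. Hence, finding an optimal compromise path is at least as hard as finding a maximizer of $\#(\sigma)$ with $N=O(\log^2|\varphi|)$.
\end{theorem}

\begin{proof}
By adding unused counted variables and afterwards rescaling the unit, we may assume $N=k^2$ with $k\ge1$. Let $C_1,\dots,C_m$ be the clauses. Let $n_i\le2r$ be the number of $\sigma$-literals in $C_i$, and put $\Theta=2r+1$.

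\emph{Construction.} For each $\sigma_j$, create a \emph{choice block}. It contains two internally disjoint paths from its entry to its exit, the \emph{true column} and the \emph{false column}. In its interior, each column has node-disjoint marked arcs, numbered $0,\dots,m$ in this order. Marked arc $i\ge1$ costs one in the true column if $\sigma_j\in C_i$, and one in the false column if $\neg\sigma_j\in C_i$. The last arc of each column brings its total cost to $m$, and all other column arcs cost zero. For each $i$, a \emph{crossing arc} of cost $\eta$ leads from the head of marked arc $i$ in the true column to the tail of marked arc $i$ in the false column.

The graph $H$ has \emph{rails} $i=0,\dots,m$ from $s$ to $t$. Rail $i$ consists of the following parts, joined by outer arcs of cost zero.
\begin{enumerate}
\item An arc of length $(m-i)\Theta-(1-\la)n_i$ if $i\ge1$, and of length $m\Theta+1$ if $i=0$.
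\item A private copy of $\mathcal D$. For $i\ge1$, we raise its arc lengths so that each path becomes longer by the number of $z$-literals of $C_i$ that its label satisfies.
\item In each choice block in turn, the two marked arcs numbered $i$ and the crossing arc between them.
\item An arc of length $i\Theta$.
\end{enumerate}
All nodes not yet in a block become singleton blocks, and the blocks are ordered topologically. This fixes $\nu$ and $\la_0$ independently of the costs. Let $A_0$ be twice the sum of $|\bar c_e|$ over all arcs other than crossing arcs. We set
\[ \eta=4A_0+m+4,\qquad M=\frac{4A^2}{(1-\la_0)\gamma}. \]
The spine paths without crossing arcs choose one column in each choice block. We denote them by $x^\sigma$.

\emph{Other spine paths.} Let a spine path $x$ use $q\ge1$ crossing arcs. Comparing it with any $x^\sigma$ gives $g^-(x,\la)\ge\eta-A_0$, whereas $g^-(x^\sigma,\la)\le A_0$. Every $s$-$t$ path of $H$ has exactly $r$ crossing arcs, and shares at most $q$ of them with $x$. Hence
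\begin{align*}
g^+(x,\la)&\ge(1+\la)q\eta-(1-\la)r\eta-2\la q\eta-A_0\ge-(1-\la)r\eta-A_0,\\
g^+(x^\sigma,\la)&\le-(1-\la)r\eta+A_0.
\end{align*}
By Lemma~\ref{lem:spine}, we get $val(x)-val(x^\sigma)\ge\eta/2-2A_0-8A^2/M\ge1$.

\emph{The value of $x^\sigma$.} The cost $\bar c^tx^\sigma$ does not depend on $\sigma$. As $\eta\ge m$, a cheapest spine path under $\bar c(x^\sigma,\la)$ takes the opposite column in each choice block. So $g^-(x^\sigma,\la)=2\la mr$.

For $\la\ge\la_0$, put $h(\la)=m\Theta+(1-\la)r\eta$, and consider the $s$-$t$ paths of $H$ under $\bar c(x^\sigma,\la)$.
\begin{itemize}
\item The shortest path on rail $0$ has length $h(\la)+F(\tau)+1$.
\item A path can change rails only along a column, and only towards higher numbers. If it does, its length is at least $h(\la)+F(\tau)+\Theta-2r=h(\la)+F(\tau)+1$.
\item A path that stays on rail $i\ge1$ pays $h(\la)$ and its length in $\mathcal D$. In addition, it pays one for each satisfied $z$-literal of $C_i$, and $2\la\ge1$ for each satisfied $\sigma$-literal.
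\end{itemize}
The distance thus always lies between $h+F$ and $h+F+1$. Outside the exceptional set of Lemma~\ref{lem:digits}, rail $i\ge1$ attains $h+F$ if $(\sigma,z(\tau))$ violates $C_i$, and has length at least $h+F+1$ otherwise. There, the distance equals $h(\la)+F(\tau)+\varphi(\sigma,z(\tau))$.

We insert this into Lemma~\ref{lem:spine}, and replace the integral of $F$ by its approximation. With $b=(1-\la_0)2^{-N}$, this gives an explicit rational number $K$ such that
\[ |val(x^\sigma)-K+b\cdot\#(\sigma)|\le2(1-\la_0)\gamma+4A^2/M=3b/32\le b/8. \]
Subdividing arcs makes the instance layered.
\end{proof}

The exponential time hypothesis (ETH) excludes algorithms with running time $2^{o(N)}$ for 3-SAT on $N$ variables. Its nondeterministic version (NETH, cf.\ \cite{carmosino}) excludes nondeterministic algorithms with this running time for unsatisfiability.

\begin{corollary}\label{cor:neth}
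For compromise shortest path instances, whether the optimal value is at most a given number can be decided in nondeterministic time $L^{O(\log L)}$, where $L$ is the input length. Under NETH, nondeterministic time $L^{o(\log L)}$ does not suffice, even on layered graphs. In particular, the problem is then not in NP. Under ETH, the value of a given path cannot be compared with a given number in deterministic time $L^{o(\log L)}$.
\end{corollary}

\begin{proof}
For the upper bound, guess a path and evaluate it as described after Theorem~\ref{th:gus}.

Apply Theorem~\ref{th:path} with $r=0$. The formula has at least $T$ models if and only if the optimal value is at most $K-b(T-1/2)$. For formulas of size polynomial in $N$, we have $L=2^{O(\sqrt N)}$, so $L^{o(\log L)}=2^{o(N)}$. The optimal path is known, and $T=1$ gives the claim under ETH.

Now let $C_1\wedge\dots\wedge C_m$ be a 3-SAT instance. Every falsifying assignment satisfies exactly one of the formulas $\varphi_i=C_1\wedge\dots\wedge C_{i-1}\wedge\neg C_i$, which are in conjunctive normal form. Hence the instance is unsatisfiable if and only if there are integers $T_i\ge0$ with sum $2^N$ such that each $\varphi_i$ has at least $T_i$ models. Guessing these numbers and verifying each bound in time $2^{o(N)}$ would contradict NETH.
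\end{proof}

\subsection{Exact Evaluation and Problem Formulations}

Combining the two constructions with Lemma~\ref{lem:den} gives lower bounds that need no complexity assumption.

\begin{theorem}\label{th:bits}
There are infinite families of instances of (C), with integral costs of encoding length polynomial in $|V|$, for which the reduced denominator of the optimal value has
\begin{itemize}
\item $2^{\Omega(|V|)}$ bits for minimum cuts, and
\item $|V|^{\Omega(\log|V|)}$ bits for shortest paths in layered graphs.
\end{itemize}
For such costs, both bounds are tight up to the constant in the exponent.
\end{theorem}

\begin{proof}
For cuts, use Theorem~\ref{th:cut} with $r=0$ and a single gate, so that $|V|=4N+18$. For paths, use Theorem~\ref{th:path} with $r=m=0$, so that $|V|=2^{\Theta(\sqrt N)}$. By Lemmas~\ref{lem:cut} and~\ref{lem:spine}, one solution $x$ is better than all others by at least $M\ge1$. By the choice of $M$, its regret for $\tau\ge2^{-N-1}$ is an affine function minus the minimum cut value of $H$, or minus the distance in $\mathcal D$, respectively.

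In both cases, the exceptional values of $\tau$ have measure less than $2^{-N-1}$. So the upper half of each interval $(j2^{-N},(j+1)2^{-N})$ contains a point at which the minimum cut or shortest path is unique and determines $z(\tau)$. These $2^N$ minimizers define different pieces, and $reg(x,\cdot)$ has at least $2^N-1$ changepoints. We scale the costs to integers and apply Lemma~\ref{lem:den}.

Conversely, $val(x)$ is a sum of one fraction of polynomial length per piece. There are at most $2^{|V|}$ pieces for cuts and $|V|^{O(\log|V|)}$ pieces for paths.
\end{proof}

A finite optimal value of a mixed-integer linear program with rational data has encoding length polynomial in that of the program \cite[Section~4.8]{conforti}. This gives our last result.

\begin{corollary}\label{cor:mip}
In the worst case, computing $val(x)$ as a fraction in binary takes time $2^{\Omega(|V|)}$ for cuts and $|V|^{\Omega(\log|V|)}$ for paths in layered graphs. The same bounds hold for the encoding length of any rational mixed-integer linear program with the same optimal value as (C).
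\end{corollary}

\section{Conclusion}\label{sec:conc}

For a fixed uncertainty set, the min-max regret versions of spanning tree, shortest path and minimum $s$-$t$ cut are all NP-complete. Their compromise versions behave differently. The spanning tree problem remains NP-complete. The shortest path problem needs quasi-polynomial nondeterministic time under NETH. The cut problem is $\NPPP$-hard. The polynomial evaluation and the compact formulation known for spanning trees cannot be extended to either of the other two problems.

Our reductions use large numbers, and they concern exact solutions or exponentially small errors. They give no constant-factor inapproximability, and the nominal solution remains a 2-approximation by \cite{kz06}. It is open whether hardness beyond NP persists for polynomially bounded costs. It is also open whether an $\NPPP$ oracle suffices to find an exactly optimal cut, since this may require comparing numbers of exponential length.

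\begin{thebibliography}{99}

\bibitem{aissi} H.~Aissi, C.~Bazgan, and D.~Vanderpooten. Complexity of the min-max (regret) versions of min cut problems. \emph{Discrete Optimization}, 5, 2008.

\bibitem{carmosino} M.~Carmosino, J.~Gao, R.~Impagliazzo, I.~Mihajlin, R.~Paturi, and S.~Schneider. Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. In \emph{ITCS}, 2016.

\bibitem{carstensen} P.~Carstensen. Complexity of some parametric integer and network programming problems. \emph{Mathematical Programming}, 26, 1983.

\bibitem{thesis} P.~Carstensen. \emph{The complexity of some problems in parametric linear and combinatorial programming}. PhD thesis, University of Michigan, 1983.

\bibitem{variable} A.~Chassein and M.~Goerigk. Variable-sized uncertainty and inverse problems in robust optimization. arXiv:1606.07380, 2016.

\bibitem{compromise} A.~Chassein and M.~Goerigk. Compromise solutions for robust combinatorial optimization with variable-sized uncertainty. arXiv:1610.05127, 2016.

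\bibitem{conforti} M.~Conforti, G.~Cornu\'ejols, and G.~Zambelli. \emph{Integer Programming}. Springer, 2014.

\bibitem{deineko} V.~Deineko and G.~Woeginger. Pinpointing the complexity of the interval min-max regret knapsack problem. \emph{Discrete Optimization}, 7, 2010.

\bibitem{eisner} M.~Eisner and D.~Severance. Mathematical techniques for efficient record segmentation in large shared databases. \emph{Journal of the ACM}, 23, 1976.

\bibitem{fremont} D.~Fremont, M.~Rabe, and S.~Seshia. Maximum model counting. In \emph{AAAI}, 2017.

\bibitem{gajjar} K.~Gajjar and J.~Radhakrishnan. Parametric shortest paths in planar graphs. In \emph{FOCS}, 2019.

\bibitem{goldschlager} L.~Goldschlager, R.~Shaw, and J.~Staples. The maximum flow problem is log space complete for P. \emph{Theoretical Computer Science}, 21, 1982.

\bibitem{gruene} C.~Gr\"une, J.~Orlin, and L.~Wulf. Linear objective problems: A complexity framework for bilevel optimization. arXiv:2611.11375, 2026.

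\bibitem{gusfield} D.~Gusfield. \emph{Sensitivity analysis for combinatorial optimization}. PhD thesis, University of California, Berkeley, 1980.

\bibitem{kz06} A.~Kasperski and P.~Zieli\'nski. An approximation algorithm for interval data minmax regret combinatorial optimization problems. \emph{Information Processing Letters}, 97, 2006.

\bibitem{kz26} A.~Kasperski and P.~Zieli\'nski. Inapproximability of minmax regret optimization problems with interval costs. arXiv:2612.24935, 2026.

\bibitem{lee} P.-H.~Lee, M.-T.~Tsai, and H.-L.~Wang. On the complexity of finding 1-center spanning trees. In \emph{WADS}, 2025.

\bibitem{littman} M.~Littman, J.~Goldsmith, and M.~Mundhenk. The computational complexity of probabilistic planning. \emph{Journal of Artificial Intelligence Research}, 9, 1998.

\bibitem{mulmuley} K.~Mulmuley and P.~Shah. A lower bound for the shortest path problem. \emph{Journal of Computer and System Sciences}, 63, 2001.

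\bibitem{toda} S.~Toda. PP is as hard as the polynomial-time hierarchy. \emph{SIAM Journal on Computing}, 20, 1991.

\end{thebibliography}

\end{document}
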